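# The Ramp Loss Linear Programming Support Vector Machine Is Nearly Minimax Optimal for Every Mercer Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The ramp loss linear programming support vector machine (ramp-LPSVM) fits a kernel expansion using a bounded loss and an $\ell_1$-penalty. Huang, Shi and Suykens (2014) proved that its excess misclassification error on $m$ samples is $O(m^{-\beta/(4\beta+2)})$, where $\beta$ is the approximation exponent. We prove a bound governed by the maximal effective dimension of the kernel, together with a lower bound for all learning algorithms. Under their assumption alone, the two bounds differ by a factor $O((\log m)^{1/4})$ for each individual non-constant Mercer kernel. Near optimality also holds for every Tsybakov noise exponent, and under adversarial changes of labels. For Sobolev kernels, and for Gaussian kernels with $\beta<1$, ramp-LPSVM attains the minimax rate up to a constant. For Gaussian kernels, the exponent $\beta/(4\beta+2)$ thus improves to $1/2$ for every $\beta$, up to logarithms.

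**Keywords:** support vector machine, ramp loss, $\ell_1$-regularization, effective dimension, minimax rate

## 1. Introduction

Consider binary classification on a compact set $X\subset\mathbb R^n$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$, and a real function $f$ predicts the label $\operatorname{sgn}f(x)$. Let $\mathcal K$ be a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_{\mathcal K},\|\cdot\|_{\mathcal K})$. Write $\mathcal K_x=\mathcal K(\cdot,x)$ and $\kappa^2=\max_x\mathcal K(x,x)$. As a function of the margin, the ramp loss is $\phi(v)=\min\{\max\{1-v,0\},1\}$. Ramp-LPSVM, introduced by Huang et al. (2014), solves

$$
\min_{\alpha\succeq0,\;b\in\mathbb R}\ \mu\,\Omega(f)+\frac1m\sum_{i=1}^m\phi(y_if(x_i)),\qquad f=\sum_{i=1}^m\alpha_iy_i\mathcal K_{x_i}+b,\quad \Omega(f)=\sum_{i=1}^m\alpha_i. \tag{1}
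$$

Their main result (Theorem 5 there) assumes that the approximation error is $O(\lambda^\beta)$ and gives the rate $m^{-\beta/(4\beta+2)}$. Shah and Manwani (2019) obtained the same exponent for a variant with a reject option. We know of no better published rate for (1). Both papers follow Wu and Zhou (2005) in comparing the $\ell_1$ solution with a soft margin SVM.

More is known for convex losses. See Steinwart and Christmann (2008) for the Hilbert norm penalty, and Wu and Zhou (2005), Shi et al. (2011) and Tong et al. (2013) for the $\ell_1$-penalty. Optimal rates for classes of finite VC dimension are studied by Massart and Nédélec (2006) and Hanneke et al. (2026). These results do not cover (1).

We ask how far ramp-LPSVM with a *given* kernel is from the best possible algorithm for the distributions that this kernel approximates well. The answer is at most a logarithmic factor, with no smoothness or capacity condition on the kernel. Table 1 summarizes the results. In it, $q\in[0,\infty]$ is the noise exponent and $\theta=(q+1)/(q+2)$. The case $q=0$, $\theta=1/2$ is exactly the setting of Huang et al. (2014).

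| Kernel | Error of ramp-LPSVM | Ratio to the lower bound for that kernel |
|---|---|---|
| any, $q<\infty$ | $\bar\varepsilon_m\lesssim(\sqrt{\log m}/m)^{\frac{\beta(q+1)}{\beta+q+1}}$ | $O((\log m)^{\theta/2})$ |
| any, $q=\infty$ | $\bar\varepsilon_m\lesssim(\log m/m)^{\beta}$ | $O(\log m)$ |
| Sobolev of order $s$, $\gamma=n/(2s)$ | $m^{-\theta\beta/(\beta+\theta\gamma(1-\beta))}$ | $O(1)$ |
| Gaussian, $\beta<1$, $q<\infty$ | $m^{-\theta}(\log m/\log\log m)^{n\theta}$ | $O(1)$ |
| Gaussian, $\beta<1$, $q=\infty$ | $m^{-1}\log m\,(\log m/\log\log m)^{n}$ | $O(1)$ |

*Table 1: Learning rates. The kernel-dependent quantity $\bar\varepsilon_m$ is defined in (6).*

The upper bound has three ingredients.

1. We compare (1) with a hard margin SVM on a subsample, so noisy points contribute nothing to the penalty.
2. We bound the excess ramp loss from below by a signed square, which permits localization.
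3. We bound the entropy of the sample-dependent $\ell_1$-ball by the maximal effective dimension of the kernel.

The same dimension measures how many points $\mathcal H_{\mathcal K}$ can shatter with a given norm. This gives the lower bound.

Section 2 develops the general theory. Section 3 treats particular kernels and the choice of $\mu$, and Section 4 concludes. The main theorems are proved in Appendix A.

## 2. Theoretical Properties

We first examine the loss (Proposition 1) and the optimal value of (1) (Proposition 2). Propositions 4 and 5 then relate the effective dimension to entropy and to shattering. These lead to an oracle inequality (Theorem 6) and to the main results, Theorems 7 and 8. Throughout, $l=\log(4m)$, $0<\delta<1$, and $C$ denotes absolute constants.

Let $f_\rho(x)=\mathbb E[y\mid x]$, $\omega=|f_\rho|$, and let $f_c=\operatorname{sgn}f_\rho$ be the Bayes rule, with $\operatorname{sgn}0=1$. The variable $\xi=yf_c(x)$ satisfies $\mathbb E[\xi\mid x]=\omega(x)$. The excess misclassification error is

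$$\mathcal E(f)=\int_X\omega\,\mathbf 1\{\operatorname{sgn}f\ne f_c\}\,d\rho_X.$$

The expected and empirical ramp risks are $\mathcal R_\rho(f)=\mathbb E\phi(yf(x))$ and $\mathcal R_{\mathbf z}(f)=\frac1m\sum_i\phi(y_if(x_i))$. The approximation error is

$$
\mathcal A(\lambda)=\inf_{g^*\in\mathcal H_{\mathcal K},\,b\in\mathbb R}\Big\{\frac\lambda2\|g^*\|_{\mathcal K}^2+\mathcal R_\rho(g^*+b)-\mathcal R_\rho(f_c)\Big\}.
$$

We write $\pi$ for clipping to $[-1,1]$ and put $w_f=\phi(f_cf)$. Then $0\le w_f\le1$ and $|w_f-w_g|\le|\pi f-\pi g|$.

The following inequality lets us work with $w_f^2$. The use of a smooth margin loss for localization is an idea of Srebro et al. (2010).

**Proposition 1** *For every measurable $f$,*

$$\phi(yf(x))-\phi(yf_c(x))\ge\xi\,w_f(x)^2\qquad\text{and}\qquad\mathcal E(f)\le\mathbb E[\omega w_f^2].$$

**Proof** Put $v=f_c(x)f(x)$. If $\xi=1$, the left side of the first inequality is $w_f\ge w_f^2$. If $\xi=-1$, it is $\phi(-v)-1$. This vanishes for $v\ge0$ and is at least $-1=-w_f^2$ for $v<0$. The second inequality holds because $w_f=1$ wherever $\operatorname{sgn}f\ne f_c$. ∎

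Our bounds allow contaminated labels and inexact optimization. We call $\hat f$ a *$(k,\zeta)$-solution* if, after at most $k$ labels of $\mathbf z$ are changed, $\hat f$ is feasible for (1) with objective within $\zeta$ of the minimum. The changes may depend on the whole sample. Global minimizers for $\mathbf z$ are the $(0,0)$-solutions.

**Proposition 2** *Let $\mu>0$ and $0<h\le1$. With probability at least $1-\delta/2$, every $(k,\zeta)$-solution satisfies*

$$
\mathcal R_{\mathbf z}(\hat f)+\mu\Omega(\hat f)-\mathcal R_{\mathbf z}(f_c)\le8\mathcal A(\mu)+h\rho_X(\omega<h)+\frac{\log(4/\delta)}{mh}+\frac{2k}m+\zeta .
$$

**Proof** Fix $g=g^*+b$ such that $\Delta=\mathcal R_\rho(g)-\mathcal R_\rho(f_c)$ satisfies

$$\Delta+\frac\mu2\|g^*\|_{\mathcal K}^2\le\mathcal A(\mu)+\frac{\log2}{8mh}.$$

Let $\tilde y_i$ be the labels after the changes, and let $I=\{i:\tilde y_ig(x_i)\ge1/2\}$. Minimize $\frac12\|f^*\|_{\mathcal K}^2$ over $f=f^*+b'$ subject to $\tilde y_if(x_i)\ge1$ for $i\in I$. The function $2g$ is feasible. After projection onto the span of the $\mathcal K_{x_i}$, this is a finite-dimensional convex quadratic program, so the minimum is attained. The KKT conditions give $\alpha_i\ge0$ with

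$$f^*=\sum_{i\in I}\alpha_i\tilde y_i\mathcal K_{x_i},\qquad\sum_{i\in I}\alpha_i\tilde y_i=0,\qquad\alpha_i(\tilde y_if(x_i)-1)=0.$$

Hence $f$ is feasible for (1) with the changed labels. As in Cortes and Vapnik (1995),

$$\Omega(f)=\sum_{i\in I}\alpha_i\tilde y_if(x_i)=\|f^*\|_{\mathcal K}^2\le4\|g^*\|_{\mathcal K}^2.$$

The loss of $f$ is zero on $I$ and at most one elsewhere. Changing $k$ labels moves the empirical mean of a $[0,1]$-valued loss by at most $k/m$. So, with $U=\mathbf 1\{yg(x)<1/2\}-\mathbf 1\{\xi=-1\}$,

$$
\mathcal R_{\mathbf z}(\hat f)+\mu\Omega(\hat f)-\mathcal R_{\mathbf z}(f_c)\le4\mu\|g^*\|_{\mathcal K}^2+\frac1m\sum_iU_i+\frac{2k}m+\zeta. \tag{2}
$$

Put $v=\pi(f_cg)$. The conditional excess ramp risk of $g$ at $x$ equals $\frac12\{\omega(1-v)+1-|v|\}$. There are three cases.

- If $v\ge1/2$, then $U=0$.
- If $|v|<1/2$, then $0\le U\le1$ and the conditional excess risk is at least $1/4$.
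- If $v\le-1/2$, then $U=\xi$ and the conditional excess risk is at least $3\omega/4$.

Therefore $\mathbb EU\le4\Delta$ and $\mathbb EU^2\le4\Delta/h+\rho_X(\omega<h)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\log\mathbb Ee^{hU}\le8h\Delta+h^2\rho_X(\omega<h)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\frac1m\sum_iU_i\le8\Delta+h\rho_X(\omega<h)+\frac{\log(2/\delta)}{mh}.$$

Substituting this in (2) finishes the proof. ∎

Next we measure the capacity of the kernel. For a finitely supported probability measure $\nu$ on $X$, let $T_\nu=\int\mathcal K_x\otimes\mathcal K_x\,d\nu(x)$, an operator on $\mathcal H_{\mathcal K}$. Define

$$
D(u)=1+\sup_\nu\operatorname{tr}\big[uT_\nu(I+uT_\nu)^{-1}\big],\qquad u>0 .
$$

The trace is the effective dimension of Zhang (2005). Its maximum over designs is studied by Janz et al. (2026). Directly from the definition, $D$ is non-decreasing and

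$$
1\le D(u)\le1+\kappa^2u,\qquad D(au)\le aD(u)\quad(a\ge1). \tag{3}
$$

In particular, $D$ is continuous.

For a finite set $S\subset X$, let $\mathcal F(S)$ consist of the functions $f=\sum_{x\in S}a_x\mathcal K_x+b$ with real coefficients. Let $|f|_S$ be the least value of $\sum_x|a_x|$ over such representations, and put $\mathcal F(S,R)=\{f\in\mathcal F(S):|f|_S\le R\}$. We write $\mathcal N(A,\|\cdot\|,t)$ for the least number of balls of radius $t$ that cover $A$.

**Definition 3** *Let $p>2$, $R_0>0$ and $\Gamma\ge1$. The pair $(R_0,\Gamma)$ is $p$-admissible if*

$$\log\mathcal N\big(\pi\mathcal F(S,R),L_p(\nu),t\big)\le\frac\Gamma t\Big(1+\frac R{R_0}\Big)$$

*whenever $|S|\le2m$, $\nu$ is a probability measure on $S$, $R>0$ and $0<t\le1$.*

We use three known covering estimates. Let $G$ be a standard Gaussian vector in a Euclidean space with unit ball $B$. For any bounded set $A$ and any seminorm $\|\cdot\|$, the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand, 1991, Section 3.3) state that

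$$
\log\mathcal N(A,\|\cdot\|_2,t)\le\frac C{t^2}\Big(\mathbb E\sup_{a\in A}\langle G,a\rangle\Big)^2,\qquad
\log\mathcal N(B,\|\cdot\|,t)\le\frac C{t^2}\big(\mathbb E\|G\|\big)^2. \tag{4}
$$

If $V$ is an affine space of functions of dimension $d\ge1$, then $\pi V$ has pseudo-dimension at most $d$, and

$$
\log\mathcal N(\pi V,L_p(\nu),t)\le Cpd\log(2/t),\qquad0<t\le1. \tag{5}
$$

For $p=1$, see Haussler (1992). The general case follows from $\|f-g\|_p^p\le2^{p-1}\|f-g\|_1$ for $[-1,1]$-valued $f,g$.

**Proposition 4** *For every Mercer kernel, every $p>2$ and every $R_0>0$, the pair $\big(R_0,\ CpD(R_0\sqrt{l/p})\big)$ is $p$-admissible.*

**Proof** Put $u=R_0\sqrt{l/p}$ and work in $H_S=\operatorname{span}\{\mathcal K_x:x\in S\}$. We begin with the design argument of Kiefer and Wolfowitz (1960), in regularized form (see also Camilleri et al., 2021). Choose a probability measure $\nu^*$ on $S$ that maximizes $\log\det(I+uT_{\nu^*})$, and write $T=T_{\nu^*}$. The derivative in the direction of the point mass at $x$ is non-positive, so

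$$u\langle\mathcal K_x,(I+uT)^{-1}\mathcal K_x\rangle\le\operatorname{tr}[uT(I+uT)^{-1}]\le D(u)-1,\qquad x\in S.$$

Let $V$ be spanned by the eigenvectors of $T$ with eigenvalue above $1/u$, and let $P$ be the projection onto $V^\perp$. Each such eigenvalue contributes at least $1/2$ to the trace, and $P\preceq2(I+uT)^{-1}$. Thus

$$\dim V+1\le2D(u),\qquad\max_{x\in S}\|P\mathcal K_x\|_{\mathcal K}^2\le\varrho^2:=2D(u)/u.$$

We have $\mathcal F(S,R)\subset A+V+\mathbb R$, where $A=\{\sum_xa_xP\mathcal K_x:\sum_x|a_x|\le R\}$. Let $G$ be standard Gaussian in $V^\perp$. For $x\in S$, its value $G(x)=\langle G,P\mathcal K_x\rangle$ has variance at most $\varrho^2$. Therefore

$$\mathbb E\sup_{g\in A}\langle G,g\rangle\le R\varrho\sqrt{2l},\qquad\mathbb E\|G\|_{L_p(\nu)}\le\varrho\sqrt p .$$

Cover $A$ by Hilbert balls of radius $r$, and cover each of these by $L_p(\nu)$-balls of radius $t/2$. By (4), with $r^2=Rt\sqrt{l/p}$,

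$$
\log\mathcal N(A,L_p(\nu),t/2)\le C\varrho^2\Big(\frac{R^2l}{r^2}+\frac{pr^2}{t^2}\Big)=\frac{2C\varrho^2R\sqrt{pl}}t=\frac{4CpD(u)}t\cdot\frac R{R_0}.
$$

For each center $g$, cover $\pi(g+V+\mathbb R)$ at radius $t/2$. By (5), this adds at most $CpD(u)/t$ to the logarithm. Since $\pi$ is 1-Lipschitz, the result is a cover of $\pi\mathcal F(S,R)$ of radius $t$. ∎

The function $D$ also describes shattering. We say that a finite set is *$u$-shattered* if every sign vector on it is interpolated by some $g\in\mathcal H_{\mathcal K}$ with $\|g\|_{\mathcal K}^2\le u$. For related geometric estimates of shattering dimensions, see Mendelson and Schechtman (2004) and Belkin (2018).

**Proposition 5** *(i) If $d$ is a positive integer with $4d<D(u)-1$, then some set of $d$ points is $u$-shattered. (ii) If some set of $d$ points is $u$-shattered, then $D(u)\ge d/2$.*

**Proof** (i) We use restricted invertibility (Spielman and Srivastava, 2012, Theorem 2 with $\epsilon=1/2$). It states that a non-zero matrix $M$ with $N$ columns has at least $\lfloor\|M\|_F^2/(4\|M\|^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|M\|_F^2/(4N)$.

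By approximating weights with rationals, we find a list $x_1,\dots,x_N$, possibly with repetitions, whose uniform measure satisfies $\operatorname{tr}[uT(I+uT)^{-1}]>4d$. Let $M$ have columns $\sqrt u\,(I+uT)^{-1/2}\mathcal K_{x_i}$. Then $MM^*=NuT(I+uT)^{-1}$, so $\|M\|^2\le N$ and $\|M\|_F^2>4dN$. Hence some $d$ columns have Gram matrix $\succeq dI$. Since $(I+uT)^{-1}\preceq I$, the kernel matrix $\mathbb K$ of the corresponding points satisfies $u\mathbb K\succeq dI$. The minimal interpolant of a sign vector $\sigma$ has squared norm $\sigma^\top\mathbb K^{-1}\sigma\le u$.

(ii) The kernel matrix $\mathbb K$ of the set is invertible. Averaging $\sigma^\top\mathbb K^{-1}\sigma\le u$ over $\sigma$ gives $\operatorname{tr}\mathbb K^{-1}\le u$. So the eigenvalues $\lambda_i$ of $\mathbb K/d$ satisfy $\frac1d\sum_i(u\lambda_i)^{-1}\le1$. Jensen's inequality gives $\sum_iu\lambda_i/(1+u\lambda_i)\ge d/2$. ∎

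We now state the conditions on $\rho$. The first is that of Huang et al. (2014). The second is the noise condition of Tsybakov (2004).

**Assumption 1** *For some $0<\beta\le1$ and $c_\beta>0$, we have $\mathcal A(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.*

**Assumption 2** *For some $q\in[0,\infty]$ and $c_q\ge2$, we have $\rho_X(\omega<t/c_q)\le t^q$ for all $0<t<1$, where $t^\infty=0$.*

Every distribution satisfies Assumption 2 with $q=0$.

**Theorem 6** *There is an absolute constant $C_1$ with the following property. Suppose that Assumption 2 holds with $q<\infty$, that $(R_0,\Gamma)$ is $(4q+4)$-admissible, and that $0<h\le1$ satisfies $C_1\Gamma\le mh\mu R_0$. Then, with probability at least $1-\delta$, every $(k,\zeta)$-solution satisfies*

$$
\mathcal E(\hat f)\le32\mathcal A(\mu)+3\mu R_0+28h(c_qh)^q+\frac{772\log(4/\delta)}{mh}+\frac{8k}m+4\zeta .
$$

Put $\theta=(q+1)/(q+2)$, with $\theta=1$ for $q=\infty$. Define $\varepsilon_m$ and $\bar\varepsilon_m$ by

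$$
m\varepsilon_m^{1/\theta}=D\big(\varepsilon_m^{1-1/\beta}\big),\qquad
m\bar\varepsilon_m^{1/\theta}=\begin{cases}D\big(\sqrt l\,\bar\varepsilon_m^{\,1-1/\beta}\big),&q<\infty,\\[2pt] l\,D\big(\bar\varepsilon_m^{\,1-1/\beta}\big),&q=\infty.\end{cases} \tag{6}
$$

In each equation the left side increases from $0$ to $\infty$, and the right side is continuous, positive and non-increasing. So each has a unique positive solution. By (3), both solutions are at least $m^{-\theta}$ and tend to zero polynomially in $m$. Moreover,

$$
1\le\bar\varepsilon_m/\varepsilon_m\le l^{\theta/2}\quad(q<\infty),\qquad1\le\bar\varepsilon_m/\varepsilon_m\le l\quad(q=\infty). \tag{7}
$$

The next two theorems are our main results.

**Theorem 7** *Let $\mathcal K$ be any Mercer kernel, and suppose that Assumptions 1 and 2 hold. Take $\varepsilon\ge\bar\varepsilon_m$ and $c_0\varepsilon^{1/\beta}\le\mu\le2c_0\varepsilon^{1/\beta}$. Here $c_0=1$ if $q<\infty$, and $c_0$ is a suitable absolute multiple of $c_q$ if $q=\infty$. Then, with probability at least $1-\delta$, every $(k,\zeta)$-solution of (1) satisfies*

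$$
\mathcal E(\hat f)\le\tilde c\left\{\varepsilon+\Big(\frac{\log(4/\delta)}m\Big)^{\theta}\right\}+\frac{8k}m+4\zeta, \tag{8}
$$

*where $\tilde c$ depends only on $q$, $c_q$ and $c_\beta$.*

*The hypothesis $\varepsilon\ge\bar\varepsilon_m$ may be replaced by the hypothesis that, for some $a\ge1$, the pair $(\varepsilon^{1-1/\beta},am\varepsilon^{1/\theta})$ is $p$-admissible for all $p>2$. In that case $\tilde c$, and $c_0$ when $q=\infty$, also depend on $a$.*

**Theorem 8** *Let $\mathcal K$ be any non-constant Mercer kernel, and put $u_0=4/\max_{x,x'}\|\mathcal K_x-\mathcal K_{x'}\|_{\mathcal K}^2$. Fix $\beta,c_\beta,q,c_q$, with $c_\beta\ge u_0/2$ if $\beta=1$. There is $c>0$ such that the following holds for all large $m$ and all $0\le k\le m$. For every learning algorithm, there are a distribution satisfying Assumptions 1 and 2 and a rule for changing at most $k$ labels under which its output $\hat f$ satisfies*

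$$\mathbb E\,\mathcal E(\hat f)\ge c\,(\varepsilon_m+k/m).$$

The choice of $\mu$ does not depend on $\delta$, so (8) can be integrated. With $\varepsilon=\bar\varepsilon_m$ and $\zeta=0$, it gives $\mathbb E\,\mathcal E(\hat f)=O(\bar\varepsilon_m+k/m)$. By (7), this is within the factors in Table 1 of the lower bound for the same kernel.

To compare with the earlier rate, we can discard all information about the kernel except $D(u)\le1+\kappa^2u$. For $q<\infty$, (8) then holds with

$$
\varepsilon=\Big(\frac{(1+\kappa^2)\sqrt l}m\Big)^{\frac{\beta(q+1)}{\beta+q+1}} .
$$

Indeed, this $\varepsilon$ is at least $\bar\varepsilon_m$ if it is at most one, and otherwise (8) is trivial. At $q=0$ the exponent is $\beta/(\beta+1)$, which is already more than twice $\beta/(4\beta+2)$.

## 3. Particular Kernels and Parameter Selection

For two standard families of kernels, the logarithmic gap can be closed. In this section $k=\zeta=0$, and constants $c$ may depend on the kernel and on the parameters of the assumptions. The *minimax error* is the least possible worst-case value of $\mathbb E\,\mathcal E(\hat f)$ over the distributions satisfying Assumptions 1 and 2, with parameters as in Theorem 8. Estimates of $D$ are included for completeness, and we do not claim that they are new.

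**Theorem 9** *Let $X=[0,1]^n$, and let $\mathcal H_{\mathcal K}$ be the Sobolev space $W_2^s(X)$, $s>n/2$, with an equivalent norm, as for a Matérn kernel. Put $\gamma=n/(2s)$. For all $0<\beta\le1$ and $0\le q\le\infty$, the minimax error has order*

$$\varepsilon=m^{-\theta\beta/(\beta+\theta\gamma(1-\beta))},$$

*and ramp-LPSVM with $\mu=c_0\varepsilon^{1/\beta}$ attains it.*

**Proof** The unit ball $B_{\mathcal K}$ satisfies $\log\mathcal N(B_{\mathcal K},\|\cdot\|_\infty,t)\le ct^{-2\gamma}$ for all $t>0$ (Birman and Solomyak, 1967). We combine this with the duality theorem of Artstein et al. (2004). For a symmetric convex body $A$ in a Euclidean space with unit ball $B$, and $\|g\|_*=\sup_{a\in A}\langle a,g\rangle$, it states that

$$\log\mathcal N(A,\|\cdot\|_2,t)\le C\log\mathcal N(B,\|\cdot\|_*,t/C).$$

Take $A$ to be the absolutely convex hull of $\{\mathcal K_x:x\in S\}$ in $H_S$. Then $\|g\|_*=\max_S|g|$, so $\log\mathcal N(A,\|\cdot\|_{\mathcal K},t)\le ct^{-2\gamma}$, uniformly in $S$.

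Cover $RA$ by Hilbert balls of radius $\sqrt{Rt}$, and each of these by uniform balls of radius $t/2$. The logarithm of the number of balls is at most $c(R/t)^\gamma$. Because of clipping, only offsets $|b|\le1+\kappa^2R$ matter, and we discretize them with step $t/2$. For $t\le1\le R_0$ this gives

$$\log\mathcal N(\pi\mathcal F(S,R),\|\cdot\|_\infty,t)\le c(1+R)^\gamma/t\le cR_0^\gamma(1+R/R_0)/t .$$

For $R_0=\varepsilon^{1-1/\beta}$ we have $R_0^\gamma=m\varepsilon^{1/\theta}$, so the second part of Theorem 7 gives the upper bound.

For the lower bound, divide $X$ into $j^n$ equal cubes and place a rescaled smooth bump of height $\pm1$ in each. The sum has $L_2$-norm at most $c$ and $W_2^{\lceil s\rceil}$-norm at most $cj^{\lceil s\rceil}$. By interpolation, its $W_2^s$-norm is at most $cj^s$. Proposition 5(ii) gives $D(cj^{2s})\ge j^n/2$, hence $D(u)\gtrsim u^\gamma$ and $\varepsilon_m\gtrsim\varepsilon$. Now apply Theorem 8. ∎

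The next theorem concerns the kernel used in the experiments of Huang et al. (2014).

**Theorem 10** *Let $X=[0,1]^n$ and $\mathcal K(x,x')=\exp(-\|x-x'\|^2/\sigma_0^2)$ with $\sigma_0$ fixed. Let $0<\beta<1$ and $d_m=(\log m/\log\log m)^n$. The minimax error has order $(d_m/m)^\theta$ if $q<\infty$, and order $d_m\log m/m$ if $q=\infty$. Ramp-LPSVM with $\mu=c_0\bar\varepsilon_m^{1/\beta}$ attains it.*

**Proof** Put $\psi(x)=e^{-\|x\|^2/\sigma_0^2}$, so that

$$\mathcal K(x,x')=\psi(x)\psi(x')\sum_{i\ge0}\frac{(2\langle x,x'\rangle/\sigma_0^2)^i}{i!}.$$

The terms with $i<j$ form a kernel of rank at most $j^n$. The remainder is positive semi-definite, with diagonal at most $(2n/\sigma_0^2)^j/j!$. By Weyl's eigenvalue inequality,

$$D(u)\le1+j^n+u(2n/\sigma_0^2)^j/j!.$$

The expansion also shows that $\|\psi x^\alpha\|_{\mathcal K}^2\le\alpha!(\sigma_0^2/2)^{|\alpha|}$ for every multi-index $\alpha$. So, if $P$ is a polynomial of degree at most $2j$ in each variable, $j\ge2$, and $\|P\|_1$ is the sum of the moduli of its coefficients, then

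$$\|\psi P\|_{\mathcal K}\le e^{cj\log j}\|P\|_1. \tag{9}$$

The Lagrange polynomials for the nodes $\{1/j,2/j,\dots,1\}$ have $\|\cdot\|_1\le(2j)^j$. Hence the product grid is $e^{cj\log j}$-shattered, and $D(e^{cj\log j})\ge j^n/2$.

Taking $j$ to be suitable multiples of $\log u/\log\log u$ in the two bounds gives $D(u)\asymp(\log u/\log\log u)^n$ as $u\to\infty$. Since $\beta<1$, the arguments of $D$ in (6) lie between two positive powers of $m$. Theorems 7 and 8 therefore give every assertion except the lower bound for $q=\infty$.

For that bound we use sparse sign patterns, in the manner of Massart and Nédélec (2006). Let $j=\lfloor c_2\log m/\log\log m\rfloor$ with $0<c_2\le1/4$ small, and let $N=j^j\le m^{c_2}$. Put $t_{i,r}=(i-1)/j+r/(2jN)$. For $1\le i\le j$ and $v\in\{1/j,\dots,1\}^{n-1}$, call $\{(t_{i,r},v):1\le r\le N\}$ a block. There are $j^n$ blocks. Add the point $x_0=(0,1,\dots,1)$, and mark one point in each block, with index $r(i,v)$.

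Among the nodes $t_{i,r}$, $0\le r\le N$, the polynomial

$$P_v(t)=\prod_{i=1}^j\big\{(t-t_{i,r(i,v)})^2-(4jN)^{-2}\big\}$$

is negative exactly at the marked ones. Its modulus at every node is at least $N^{-2}(4j)^{-2j}$, and $\|P_v\|_1\le5^j$. Combine the $P_v$ by Lagrange interpolation in $v$, multiply by $\psi$ and rescale. By (9), this yields $g$ with $\|g\|_{\mathcal K}^2\le e^{cj\log j}\le m^{cc_2}$, such that $g\le-1$ at the marked points and $g\ge1$ at the unmarked points and at $x_0$.

Give each block point mass $p_0=\log N/(8m)$. Their total mass is at most $m^{-1/2}$ for large $m$, and we give the rest to $x_0$. Let $f_\rho=-1/2$ at marked points and $f_\rho=1/2$ elsewhere. Assumption 2 holds with $q=\infty$. Testing $\mathcal A$ with $g$ and with the constant $1$ gives

$$\mathcal A(\lambda)\le\min\{\lambda m^{cc_2},m^{-1/2}\}\le\lambda^\beta m^{cc_2\beta-(1-\beta)/2}\le c_\beta\lambda^\beta$$

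for small $c_2$ and large $m$.

Choose the marks independently and uniformly. If two markings differ in one block, the Kullback–Leibler divergence between the laws of the sample is $mp_0\log3\le\frac14\log N$. By Fano's inequality, any classifier differs from $f_c$ somewhere in a given block with probability at least $3/4-\log2/\log N\ge1/2$. Its expected excess error is thus at least $j^np_0/4\asymp d_m\log m/m$. ∎

In particular, for $q=\infty$ no algorithm can avoid the factor $l$ in (7) for all kernels.

The choice of $\mu$ above depends on $\beta$, $q$ and the kernel. The usual validation argument removes this dependence.

**Proposition 11** *Solve (1) for $\mu=2^{-j}$, $0\le j\le l^2$. Let $\hat f$ be the solution with the fewest errors on an independent sample of size $m$. Under Assumptions 1 and 2,*

$$\mathbb E\,\mathcal E(\hat f)\le c\{\bar\varepsilon_m+(\log(2l)/m)^\theta\}.$$

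*For Sobolev kernels, $\bar\varepsilon_m$ may be replaced by the rate in Theorem 9.*

**Proof** For large $m$, the grid contains a value of $\mu$ allowed by Theorem 7. Condition on $\mathbf z$, and let $J\le l^2+1$ be the number of candidates. For a candidate $f$, the excess classification loss $U=\xi\mathbf 1\{\operatorname{sgn}f\ne f_c\}$ satisfies $\mathbb EU=\mathcal E(f)$ and $\mathbb EU^2\le\mathcal E(f)/h+\rho_X(\omega<h)$ for $0<h\le1$.

Apply $e^t\le1+t+t^2$ to $t=\pm hU/2$ and take a union bound. With probability at least $1-\delta$, every validation mean $\bar U$ satisfies

$$|\bar U-\mathcal E(f)|\le\tfrac12\mathcal E(f)+\Delta,\qquad\Delta=\tfrac h2\rho_X(\omega<h)+\frac{2\log(2J/\delta)}{mh}.$$

On this event $\mathcal E(\hat f)\le3\min_f\mathcal E(f)+4\Delta$. If $\log(2J/\delta)\le m$, the choice $h=c_q^{-1}(\log(2J/\delta)/m)^{1-\theta}$ gives

$$\mathcal E(\hat f)\le3\min_f\mathcal E(f)+c(\log(2J/\delta)/m)^\theta.$$

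Otherwise this inequality is trivial. Integrate over $\delta$ and apply Theorem 7. ∎

## 4. Conclusion

We have shown that the maximal effective dimension of a Mercer kernel determines, up to a logarithmic factor, both the worst-case error of ramp-LPSVM and the minimax error. Thus the $\ell_1$-penalty and the sign constraints in (1) cost no power of the sample size, whatever the kernel. Changing $k$ labels adds an error of the optimal order $k/m$.

Two questions are not settled here. We have not determined for which kernels the factor $l^{\theta/2}$ in (7) can be removed. We also make no claim about the time needed to reach a small optimization error $\zeta$ in the non-convex problem (1).

## Appendix A.

This appendix proves Theorems 6, 7 and 8. We control the sample error by an offset process in the sense of Liang et al. (2015). The dependence of the hypothesis space on the sample is handled by passing to a double sample, as in Cannon et al. (2002). All suprema below can be taken over rational coefficients, so they are measurable.

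We use three standard facts about a standard Gaussian vector $G\in\mathbb R^m$. For the first two, see Boucheron et al. (2013).

- **Dudley's inequality.** For bounded $A\subset\mathbb R^m$, $\ \mathbb E\sup_{a\in A}\langle G,a\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(A,\|\cdot\|_2,t)}\,dt$.
- **Concentration.** If $F$ is $L$-Lipschitz, then $\log\mathbb Ee^{\eta F(G)}\le\eta\,\mathbb EF(G)+\eta^2L^2/2$.
- **Comparison.** If $F$ is convex and $\chi_1,\dots,\chi_m$ are independent and centered with $|\chi_i|\le4$, then $\mathbb EF(\chi)\le\mathbb EF(8G)$.

To see the last fact, put $a=8\,\mathbb E|G_1|>4$. By convexity, replacing $\chi_i$ by $a\operatorname{sgn}G_i$ does not decrease the expectation. Since $a\operatorname{sgn}G_i=\mathbb E[8G_i\mid\operatorname{sgn}G_i]$, Jensen's inequality completes the comparison.

Fix $p>2$, $0<h\le1$ and a $p$-admissible pair $(R_0,\Gamma)$. With $C_1\ge256$ a large absolute constant, put

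$$
\bar\omega=\max\{\omega,h\},\qquad\tau=(h/\bar\omega)^{p/2-1},\qquad\Lambda=\frac{C_1\Gamma}{hR_0},\qquad\eta=\frac h{256}.
$$

A subscript $i$ denotes evaluation at $x_i$.

**Lemma 12** *Let $x_1,\dots,x_m\in S$ with $|S|\le2m$, and put $Q=\sum_i\tau_i$. Let $\chi_i$ be independent and centered with $|\chi_i|\le4$. Then*

$$W=\sup_{f\in\mathcal F(S)}\Big\{\sum_i(\chi_i-\omega_i)w_{f,i}^2-\Lambda|f|_S\Big\}$$

*satisfies $\mathbb Ee^{\eta W}\le2\exp\{\eta(C_1\Gamma/h+2hQ)\}$.*

**Proof** By comparison, we may replace $\chi$ by $8G$. Put $J(f)=\sum_i\bar\omega_iw_{f,i}^2+\Lambda|f|_S$. Since $\bar\omega-\omega\le h\tau$,

$$
W\le hQ+\sup_f\Big\{8\sum_iG_iw_{f,i}^2-J(f)\Big\}. \tag{10}
$$

For $r\ge r_0:=C_1\Gamma/h+hQ$, let $A_r=\{(w_{f,i}^2)_{i\le m}:J(f)\le r\}$ and $Z_r=8\sup_{a\in A_r}\langle G,a\rangle$. Empty sets $A_r$ are omitted below. Each $a\in A_r$ has $\|a\|_2^2\le r/h$.

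Suppose that $J(f),J(g)\le r$, and put $\bar w=(w_f+w_g)/2$. Then $0\le\bar w\le1$, and $\sum_i\bar\omega_i\bar w_i^2\le r$ by convexity. Since $\tau^{2/p}(\bar\omega/h)^{1-2/p}=1$, Hölder's inequality gives

$$
\begin{aligned}
\sum_i(w_{f,i}^2-w_{g,i}^2)^2&=4\sum_i|w_{f,i}-w_{g,i}|^2\,\bar w_i^2\\
&\le4\Big(\sum_i\tau_i|w_{f,i}-w_{g,i}|^p\Big)^{2/p}\Big(\sum_i\frac{\bar\omega_i}h\,\bar w_i^{2p/(p-2)}\Big)^{1-2/p}\\
&\le4Q^{2/p}\,\|\pi f-\pi g\|_{L_p(\nu)}^2\,(r/h)^{1-2/p}\\
&\le\frac{4r}h\,\|\pi f-\pi g\|_{L_p(\nu)}^2 .
\end{aligned}
$$

Here $\nu$ assigns mass $\tau_i/Q$ to $x_i$, and the last step uses $Q\le r/h$.

If $J(f)\le r$, then $|f|_S\le r/\Lambda$. Also $\Gamma(1+r/(\Lambda R_0))=\Gamma+hr/C_1\le2hr/C_1$. A ball of radius $t$ has diameter at most $2t$, so admissibility yields

$$\log\mathcal N\big(A_r,\|\cdot\|_2,4t\sqrt{r/h}\big)\le\frac{2hr}{C_1t},\qquad0<t\le1.$$

By Dudley's inequality, $\mathbb EZ_r\le Cr/\sqrt{C_1}$. We fix $C_1$ so that this is at most $r/8$. The function $Z_r$ is $8\sqrt{r/h}$-Lipschitz in $G$, and so

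$$\log\mathbb Ee^{\eta Z_r}\le\eta r/8+32\eta^2r/h=\eta r/4.$$

Split the supremum in (10) into the ranges $jr_0\le J(f)<(j+1)r_0$, $j\ge0$. Since $\eta r_0\ge1$,

$$
\mathbb Ee^{\eta W}\le e^{\eta hQ}\sum_{j\ge0}e^{-\eta jr_0}e^{\eta(j+1)r_0/4}\le2e^{\eta(hQ+r_0/4)}.
$$

This implies the stated bound. ∎

**Lemma 13** *Let $\mathbf x=\{x_1,\dots,x_m\}$. With probability at least $1-\delta/2$, every $f\in\mathcal F(\mathbf x)$ satisfies*

$$
\mathcal E(f)\le4\{\mathcal R_{\mathbf z}(f)-\mathcal R_{\mathbf z}(f_c)\}+\frac{3C_1\Gamma}{mh}\Big(1+\frac{|f|_{\mathbf x}}{R_0}\Big)+12h\,\mathbb E\tau+\frac{768\log(4/\delta)}{mh}.
$$

**Proof** Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^{2\eta hQ}\le e^{4\eta hm\mathbb E\tau}$. The bound in Lemma 12, averaged over the $x_i$, is therefore at most

$$M=2\exp\{\eta(C_1\Gamma/h+4hm\,\mathbb E\tau)\}.$$

With suprema over $f\in\mathcal F(\mathbf x)$, define

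$$
\begin{aligned}
W_1&=\sup_f\Big\{m\int\omega w_f^2\,d\rho_X-2\sum_i\omega_iw_{f,i}^2-\Lambda|f|_{\mathbf x}\Big\},\\
W_2&=\sup_f\Big\{\sum_i\big(2(\omega_i-\xi_i)-\omega_i\big)w_{f,i}^2-\Lambda|f|_{\mathbf x}\Big\}.
\end{aligned}
$$

Given the $x_i$, the variables $2(\omega_i-\xi_i)$ are independent, centered and bounded by $4$. Hence $\mathbb Ee^{\eta W_2}\le M$.

For $W_1$, take an independent copy $x_1',\dots,x_m'$ of the inputs, and let $S$ be the set of all the $x_i$ and $x_i'$. Write $s_i=(\omega w_f^2)(x_i)$ and $s_i'=(\omega w_f^2)(x_i')$. We have $\mathcal F(\mathbf x)\subset\mathcal F(S)$ and $|f|_S\le|f|_{\mathbf x}$. By Jensen's inequality,

$$
\mathbb Ee^{\eta W_1}\le\mathbb E\exp\Big(\eta\sup_{f\in\mathcal F(S)}\Big\{\frac32\sum_i(s_i'-s_i)-\frac12\sum_i(s_i'+s_i)-\Lambda|f|_S\Big\}\Big).
$$

Exchanging $x_i$ with $x_i'$ changes neither $S$ nor the joint distribution. We may therefore multiply each difference $s_i'-s_i$ by an independent random sign $\sigma_i$. The resulting supremum is at most $(V+V')/2$, where

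$$V=\sup_{f\in\mathcal F(S)}\Big\{\sum_i(-3\sigma_i\omega_i-\omega_i)w_{f,i}^2-\Lambda|f|_S\Big\},$$

and $V'$ is defined in the same way from $x_i'$ and $-\sigma_i$. Apply Lemma 12 conditionally on both samples, with $\chi_i=-3\sigma_i\omega_i$. This gives $\mathbb Ee^{\eta V}\le M$, and likewise $\mathbb Ee^{\eta V'}\le M$. By convexity, $\mathbb Ee^{\eta W_1}\le M$.

It follows that $\mathbb Ee^{\eta(W_1+2W_2)/3}\le M$. So, with probability at least $1-\delta/2$,

$$W_1+2W_2\le3C_1\Gamma/h+12hm\,\mathbb E\tau+768\log(4/\delta)/h.$$

On the other hand, every $f\in\mathcal F(\mathbf x)$ satisfies

$$m\int\omega w_f^2\,d\rho_X-4\sum_i\xi_iw_{f,i}^2-3\Lambda|f|_{\mathbf x}\le W_1+2W_2.$$

Divide by $m$ and apply both parts of Proposition 1. ∎

**Proof of Theorem 6** Take $p=4q+4$, so that $\tau=(h/\bar\omega)^{2q+1}$. For finite $q$, the inequality in Assumption 2 holds for all $t>0$. Hence $\rho_X(\omega<h)\le(c_qh)^q$, and

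$$
\mathbb E\tau\le\int_0^1\rho_X\big(\omega<ht^{-1/(2q+1)}\big)\,dt\le(c_qh)^q\int_0^1t^{-1/2}\,dt=2(c_qh)^q.
$$

Every $(k,\zeta)$-solution lies in $\mathcal F(\mathbf x)$, with $|\hat f|_{\mathbf x}\le\Omega(\hat f)$. Since $C_1\Gamma\le mh\mu R_0$, the second term in Lemma 13 is at most $3\mu R_0+4\mu\Omega(\hat f)$. The result follows on the intersection of the events in Lemma 13 and Proposition 2. ∎

**Proof of Theorem 7** Put $R_0=\varepsilon^{1-1/\beta}$. As $c_0\ge1$, we have

$$c_0\varepsilon\le\mu R_0\le2c_0\varepsilon,\qquad\mathcal A(\mu)\le2c_0c_\beta\varepsilon.$$

Let $q'=q$ if $q<\infty$, and $q'=l$ if $q=\infty$. Assumption 2 holds with exponent $q'$ and the same constant $c_q$. Put $p=4q'+4$.

If $\varepsilon\ge\bar\varepsilon_m$, then Proposition 4 and (6) show that $(R_0,\Gamma)$ is $p$-admissible with $\Gamma=am\varepsilon^{1/\theta}$. For $q<\infty$ we may take $a=C(q+1)$. For $q=\infty$ we have $l\le p\le8l$, so $a$ may be taken to be an absolute constant. Under the alternative hypothesis of the theorem, this admissibility is assumed.

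If $q<\infty$, choose

$$h=\max\Big\{C_1a\,\varepsilon^{1/(q+1)},\ \big(\log(4/\delta)/m\big)^{1/(q+2)}\Big\}.$$

Then $C_1\Gamma\le mh\mu R_0$, and

$$h^{q+1}\le(C_1a)^{q+1}\varepsilon+\Big(\frac{\log(4/\delta)}m\Big)^\theta,\qquad\frac{\log(4/\delta)}{mh}\le\Big(\frac{\log(4/\delta)}m\Big)^\theta.$$

For $h\le1$, Theorem 6 gives (8). For $h>1$, (8) follows from $\mathcal E(\hat f)\le1<h^{q+1}$.

If $q=\infty$, choose $h=1/(ec_q)$ and $c_0=eC_1ac_q$. Again $C_1\Gamma\le mh\mu R_0$, and now $(c_qh)^{q'}=1/(4m)$. Theorem 6 with exponent $q'$ gives (8). ∎

**Proof of Theorem 8** It suffices to prove lower bounds of order $\varepsilon_m$ and $k/m$ separately. The first uses Assouad's hypercube method (see Tsybakov, 2009), with no labels changed.

Write $\varepsilon=\varepsilon_m$, $u=2c_\beta^{1/\beta}\varepsilon^{1-1/\beta}$ and $a=\min\{1,2c_\beta^{1/\beta}\}$. For large $m$ we have $\varepsilon\le1$ and $u\ge u_0$. By (3) and (6), $D(u)\ge am\varepsilon^{1/\theta}$.

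We claim that there are distinct points $x_0,\dots,x_d$, with $d\ge D(u)/20$, on which every sign vector is interpolated by some $g^*+b$ with $\|g^*\|_{\mathcal K}^2\le u$. If $D(u)>20$, Proposition 5(i) provides $d+1$ such points with $d\ge(D(u)-9)/4\ge D(u)/20$. Otherwise take $d=1$ and a pair attaining the maximum in the definition of $u_0$. Equal signs are then interpolated by constants. Opposite signs are interpolated by

$$g^*=\pm2(\mathcal K_{x_0}-\mathcal K_{x_1})/\|\mathcal K_{x_0}-\mathcal K_{x_1}\|_{\mathcal K}^2$$

with a suitable offset, and $\|g^*\|_{\mathcal K}^2=u_0$.

Put $h=\frac12\varepsilon^{1/(q+1)}$ and $p_0=\frac a{100}\varepsilon^{q/(q+1)}$, reading the exponents as $0$ and $1$ when $q=\infty$. For $\sigma\in\{-1,1\}^d$, define $\rho_\sigma$ as follows. Each $x_j$ with $j\ge1$ has mass $p_0/d$ and $f_\rho(x_j)=\sigma_jh$. The point $x_0$ has the remaining mass and $f_\rho(x_0)=1$.

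Assumption 2 holds. Indeed, for $t<1$ the event $\{\omega<t/c_q\}$ has positive mass only if $t>c_qh\ge\varepsilon^{1/(q+1)}$, and then its mass is $p_0\le t^q$. Assumption 1 also holds, since testing with an interpolant of $f_c$ and with the constant $1$ gives

$$\mathcal A(\lambda)\le\min\{\lambda u/2,\ p_0h\}\le(\lambda u/2)^\beta\varepsilon^{1-\beta}=c_\beta\lambda^\beta.$$

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the sample is

$$\frac{mp_0}d\,h\log\frac{1+h}{1-h}\le\frac{4mp_0h^2}d=\frac{am\varepsilon^{1/\theta}}{100\,d}\le\frac15 .$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniformly random $\sigma$, any algorithm therefore disagrees with $\sigma_j$ at $x_j$ with probability at least $1/4$. Its expected excess error is at least $p_0h/4=a\varepsilon/800$.

For the second bound, let $k\ge1$ and use the pair $x_0,x_1$ that attains the maximum in $u_0$. Fix $0<a'\le1/2$ with $(u_0/2)^\beta(a')^{1-\beta}\le c_\beta$. Give $x_1$ mass $a'k/m$ and the deterministic label $\sigma\in\{-1,1\}$. Give $x_0$ the remaining mass and the label $1$. Both assumptions hold, because $\omega=1$ and $\mathcal A(\lambda)\le\min\{\lambda u_0/2,a'\}$.

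By Markov's inequality, $x_1$ occurs at most $k$ times with probability at least $1/2$. On that event, set all its labels to $1$. The data then do not depend on $\sigma$. So, for one value of $\sigma$, the algorithm errs at $x_1$ with probability at least $1/4$, and its expected excess error is at least $a'k/(4m)$. ∎
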